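# Doubly Exponential Box Sizes in a Homotopy Method for Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The homotopy method of Ding and Yin truncates a complementarity problem to a box $[0,M]^n$ and enlarges $M$ until its curve ends at a solution. We construct linear problems of dimension $O(k)$, with triangular $\{0,\pm1\}$ matrices and a solution in $[0,5]^n$, on which the method fails for $5<M<2^{2^k}$ and succeeds for $M>2^{2^k}$, whenever its three initial vectors are multiples of $(1,\dots,1)$. This order is sharp: for rational polynomial data and a fixed rational initial point, all regular runs beyond a doubly exponential box size have the same outcome. For rational linear problems started at $(1,\dots,1)$ with multipliers drawn uniformly from $[1,2]$, the same holds with high probability beyond a singly exponential size.

**Keywords:** Complementarity problem; homotopy method; big-$M$ constant; lower bound.

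**Mathematics subject classification:** 90C33, 65H20

## 1. Introduction

Given $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a vector $x$ such that

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0.$$

When $F(x)=Ax+q$ it is a linear complementarity problem (LCP).

The probability-one homotopies of Chow, Mallet-Paret and Yorke [6] were applied to the NCP by Watson [16]. Ding and Yin [7] obtained a bounded solution curve, with no condition on $\nabla F$, by confining $x$ to a box $[0,M]^n$. If the end point does not solve the NCP, their algorithm restarts with a larger $M$. They give no estimate of the size required.

For an LCP one expects a polynomial number of digits to be enough. The artificial constants of interior point methods can be taken singly exponential in the input length in the linear case [11, 12], and the embedding of [11] is still used in current algorithms [13]. The known lower bounds for path following concern other quantities: pivots [14], iterations [2], and the complexity of finding the end point [8]. Doubly exponential numbers arise by repeated squaring in nonlinear problems [15], and they occur among the coefficients in [2]. We know of no earlier LCP with small coefficients that forces an artificial bound of this size.

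We give such an LCP for the method of [7]. Its matrix is triangular with nonnegative diagonal, so the curve is regular and has no turning points. We also prove a doubly exponential upper bound on the box size after which the outcome stops changing. Finally, for every rational LCP, we show that random initial multipliers reduce this size to a single exponential with high probability. They do not do so for quadratic maps.

The lower bound uses the relations $x_iF_i(x)\approx\text{const}\cdot t$ to perform arithmetic. Khachiyan [10] proved that solving relations of this type is NP-hard, and the reduction of multiplication to addition and inversion is borrowed from [1]. The new step is to make the curve compute its own box size. The randomized bound uses the logarithmic view of central paths from [2], the standard choice of a basis of maximal volume, and the structure behind half-integrality for systems with two variables per constraint (cf. [9]).

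Section 2 proves the bounds. Section 3 gives exactly solvable test problems, and Section 4 concludes.

## 2. Main results on the box size for NCP

Throughout, $F$ is a polynomial map, $n\ge2$, and $e=(1,\dots,1)^T$. A map or vector has *size* $L\ge1$ if its coefficients are fractions whose numerators and denominators have modulus at most $2^L$. Implied constants in complexity bounds are absolute. Limits as $t\to0$ are taken with all other data fixed.

**Lemma 2.1.** (Quantifier Elimination [4, Chapter 14]) *Let $S\subset\mathbb R^l$ be defined by one block of $m$ quantifiers, followed by a Boolean combination of sign conditions on $s$ integer polynomials of degree at most $D\ge2$ with $b$-bit coefficients. Then $S$ has a quantifier-free description by $(sD)^{O(ml)}$ integer polynomials of degree $D^{O(m)}$ with coefficients of $bD^{O(ml)}$ bits.*

**Lemma 2.2.** (Root Bounds [4, Chapter 10]) *The complex roots of a nonzero integer polynomial of degree $D$ with $b$-bit coefficients have modulus at most $2^{b+1}$. Distinct roots are at distance at least $2^{-O(D(b+\log D))}$.*

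**Lemma 2.3.** (Volume of Tubes [3, Theorem 1.1]) *Let $Q$ be a nonzero polynomial of degree $D$ on $\mathbb R^m$. A uniformly distributed point of a ball of radius $R$ lies within distance $\eta$ of $\{Q=0\}$ with probability at most $44mD\eta/R$.*

We also use the inequality $\dim(\overline S\setminus S)<\dim S$ for nonempty semialgebraic sets [5, Section 2.8].

A *start* is a positive vector $w^{(0)}=(x^{(0)},y^{(0)},z^{(0)})\in\mathbb R^{3n}$. It is *uniform* if each of its three parts is a multiple of $e$. We always require $M>\max_i x_i^{(0)}$, and we put

$$p_i=x_i^{(0)}y_i^{(0)},\qquad r_i=(M-x_i^{(0)})z_i^{(0)}.$$

With $w=(x,y,z)$, the homotopy equation $H(w,t)=0$ of [7] is

$$(1-t)(F(x)-y+z)+t(x-x^{(0)})=0,\qquad x_iy_i=tp_i,\qquad (M-x_i)z_i=tr_i. \tag{2.1}$$

A *zero* is a solution with $0<x<Me$, $y,z>0$ and $0<t\le1$. The pair $(M,w^{(0)})$ is *regular* if $\partial H/\partial(w,t)$ has full rank at every zero.

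Consider a zero with $t<1$. If $x_i\le x_i^{(0)}$, then $z_i\le z_i^{(0)}$ and $y_i\le z_i+F_i(x)$. Otherwise $y_i\le y_i^{(0)}$ and $z_i\le y_i-F_i(x)$. So the zeros are bounded, and those with $t\ge t_1>0$ form a compact set. At $t=1$ the only zero is $w^{(0)}$, and $\partial H/\partial w$ is nonsingular there. Hence there is exactly one zero for each $t$ near $1$. These facts hold locally uniformly in $(M,w^{(0)})$.

For a regular pair, the curve $\Gamma$ issuing from $(w^{(0)},1)$ is a half-open arc [7]. Being bounded and semialgebraic, it converges to a point $(w^*,0)$, where

$$F(x^*)=y^*-z^*,\qquad x_i^*y_i^*=0,\qquad (M-x_i^*)z_i^*=0. \tag{2.2}$$

The run *succeeds* if $x^*$ solves the NCP, and *fails* otherwise. Success is equivalent to $z^*=0$, and also to $F(x^*)\ge0$. Note that $\langle x^*,F(x^*)\rangle=-Me^Tz^*\le0$, so the stopping test $\langle x^*,F(x^*)\rangle<\varepsilon$ of [7] must be read with an absolute value.

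Call $F$ *triangular* if $F_i(x)=c_ix_i+f_i(x_1,\dots,x_{i-1})$ with constants $c_i\ge0$. For $t<1$, eliminating $y$ and $z$ from (2.1) gives

$$F_i(x)=t\psi_i(x_i,t),\qquad \psi_i(u,t)=\frac{p_i}{u}-\frac{r_i}{M-u}-\frac{u-x_i^{(0)}}{1-t}. \tag{2.3}$$

On $(0,M)$ the function $\psi_i$ decreases from $+\infty$ to $-\infty$, and $\partial_u\psi_i<-1$. For triangular $F$, system (2.3) therefore has a unique solution $x(t)$, with nonsingular Jacobian. Thus every pair is regular. By (2.2) and (2.3), the following rules hold as $t\to0$.

- **(R1)** If $c_i>0$, then $x_i^*$ is the point of $[0,M]$ nearest to $-f_i(x^*)/c_i$.
- **(R2)** If $F_i/t\to+\infty$, then $x_i\to0$ and $x_iF_i\sim tp_i$. If $F_i/t\to-\infty$, then $x_i\to M$ and $(M-x_i)F_i\sim-tr_i$.
- **(R3)** If $F_1=c_1x_1$ with $c_1>0$, then $x_1\sim\sqrt{tp_1/c_1}$.

**Proposition 2.1.** *Let $P\in\mathbb Z[X]$ be computed from $1$ and $X$ by $k\ge1$ additions, subtractions and multiplications.*

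*(i) There is a triangular map $F(x)=Ax+q$ with $n=O(k)$, $A\in\{0,\pm1\}^{n\times n}$ and $q\in\{-5,\dots,1\}^n$, and a solution $\bar x\in\{0,\dots,5\}^n$ of its LCP, with the following property. For every $M>5$ and every uniform start, $x^*=\bar x$ if $P(M)>0$, and $F_n(x^*)=1-M$ if $P(M)<0$.*

*(ii) There is $n=O(k)$ such that, for every start of size $L$ in dimension $n$, some triangular affine map of size $O(L)$ has the following property. The origin solves its LCP, and a run from this start with $M>5$ succeeds if $P(M)>0$ and fails if $P(M)<0$.*

*Proof.* (i) For a uniform start, $p_i,r_i,\psi_i$ do not depend on $i$, and we drop the index. We introduce the variables one at a time, each with its component of $F$. The construction will not depend on $M$ or on the start.

*Step 1: arithmetic.* Let $F_1=x_1$, so that $x_1^2\sim tp$. Say that an affine form $\ell$ has *value* $c$ if $\ell(x(t))/x_1(t)\to c$. Say that a positive number is *stored* if it is the value of a single variable. Thus $1$ is stored.

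If $\ell$ has value $c>0$, then by (R2) a new variable with component $\ell$ has value $1/c$. Doing this twice stores $c$ in a new variable. Hence we can copy stored numbers, and store their reciprocals, sums and positive differences, using only the coefficients $0,\pm1$. The identities

$$b^2=\Big(\frac1b-\frac1{b+1}\Big)^{-1}-b,\qquad \frac b2=\Big(\frac1b+\frac1b\Big)^{-1},\qquad bc=\frac{(b+c)^2-b^2-c^2}{2}$$

then give products and quotients. Each operation takes $O(1)$ new variables, all tending to $0$.

*Step 2: measuring the slope of $\psi$.* For $j=1,\dots,5$ put

$$\omega_j=-\partial_u\psi(j,0)=\frac p{j^2}+\frac r{(M-j)^2}+1.$$

Introduce variables $u_j,u_j'$ with components $u_j-j$ and $u_j'-j-x_1$. Both tend to $j$ by (R1). Subtracting their equations (2.3) and using the mean value theorem, we get

$$\ell_j:=u_j'-u_j-x_1=-t(\omega_j+o(1))(u_j'-u_j).$$

Therefore $u_j'-u_j\sim x_1$ and $\ell_j\sim-\omega_jtx_1$.

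Next introduce $u_0,u_0'$ with components $1$ and $1+x_1$. Both are asymptotic to $tp$, so $\partial_u\psi\sim-1/(pt^2)$ between them. Subtracting their equations gives

$$\ell_0:=u_0'-u_0\sim-\omega_0tx_1,\qquad\text{where }\omega_0=p.$$

For $j=0,\dots,5$ introduce $g_j$ with component $u_1-1+\ell_j$. Its coefficients are again $0,\pm1$. Since $u_1-1=t\psi(u_1,t)$,

$$\psi(g_j,t)-\psi(u_1,t)=\ell_j/t\sim-\omega_jx_1.$$

Hence $g_j\to1$, and $g_j-u_1$ has value $\omega_j/\omega_1$. By Step 1 we can store

$$h_j=\frac{\omega_j-\omega_0/j^2}{\omega_1}=\frac1{\omega_1}\Big(1+\frac r{(M-j)^2}\Big),\qquad j=1,\dots,5.$$

*Step 3: recovering $M$.* For $a=1,2$ let $\Delta_a(f_j)=f_{a+3}-3f_{a+2}+3f_{a+1}-f_a$. This operator annihilates quadratic polynomials in $j$. For $\nu=0,1,2$ the function $u^\nu/(M-u)^2$ has positive third derivative on $(0,M)$, so $\Delta_a(j^\nu h_j)>0$. We can therefore store

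$$\alpha_a=\frac{\Delta_a(jh_j)}{\Delta_a(h_j)},\qquad \beta_a=\frac{\Delta_a(j^2h_j)}{\Delta_a(h_j)}.$$

Because $(M-j)^2h_j$ is quadratic in $j$, we have $M^2-2M\alpha_a+\beta_a=0$. The identity $\Delta_a\big(1/(M-j)\big)=6/\prod_{j=a}^{a+3}(M-j)$ and its derivative in $M$ give

$$M-\alpha_a=\frac{\Delta_a\big((M-j)^{-1}\big)}{\Delta_a\big((M-j)^{-2}\big)}=\Big(\sum_{j=a}^{a+3}\frac1{M-j}\Big)^{-1}.$$

Thus $\alpha_2>\alpha_1$, and we can store

$$M=\frac{\beta_2-\beta_1}{2(\alpha_2-\alpha_1)}.$$

*Step 4: the sign test.* Carry out the computation of $P(M)$, representing each intermediate result as a difference of two stored positive numbers. This takes $O(k)$ variables and gives a form $x_i-x_j$ of value $P(M)$. Finish with

$$F_{n-1}=x_i-x_j,\qquad F_n=1-x_{n-1}.$$

Define $\bar x$ by $u_j=u_j'=j$ and $g_j=1$ for $0\le j\le5$, with all other variables zero. Substitution shows that $\bar x$ solves the LCP. If $P(M)>0$, then (R2) gives $x_{n-1}^*=x_n^*=0$, so $x^*=\bar x$. If $P(M)<0$, it gives $x_{n-1}^*=M$, so $F_n(x^*)=1-M$.

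(ii) Take $F_1=p_1x_1$, so that $x_1\sim\sqrt t$. In Step 1, give a new variable $x_i$ the component $p_i\ell$ instead of $\ell$. Replace Steps 2 and 3 by

$$F_2=-z_2^{(0)}x_1,\qquad F_3=-z_3^{(0)}x_1/2.$$

By (R2), $M-x_2\sim(M-x_2^{(0)})\sqrt t$ and $M-x_3\sim2(M-x_3^{(0)})\sqrt t$. Hence the form $x_2-x_3+(2x_3^{(0)}-x_2^{(0)})x_1$ has value $M$. Continue with Step 4. Every component except $F_n$ vanishes at $0$ and at $x^*$, and $F_n(0)=1$. Finally, $F_n(x^*)$ equals $1$ if $P(M)>0$ and $1-M$ if $P(M)<0$. ■

For the upper bounds we must locate the parameters at which the outcome can change. Let $\theta\in\mathbb R^m$ be one of the following, with the remaining data fixed:

- **(a)** $\theta=M$, so $m=1$;
- **(b)** $\theta=(y^{(0)},z^{(0)})$, so $m=2n$.

Let $\Theta$ be the interior of the set of regular parameters, and define

$$\begin{aligned}
S_1&=\{(\theta,t):\ \theta\in\Theta,\ \partial H/\partial w\text{ is singular at some zero }(w,t)\},\\
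S_2&=\{(\theta,e^Tz,t):\ \theta\in\Theta,\ (w,t)\text{ is a zero}\},\\
S_3&=\{(\theta,\sigma):\ \sigma>0,\ (\theta,\sigma,0)\in\overline{S_2}\},\\
Y&=\partial\Theta\cup\{\theta:\ (\theta,0)\in\overline{S_1}\cup\overline{S_3}\}.
\end{aligned}$$

A *path over* $U\subset\Theta$ is a continuous family of zeros $(\theta,w,t)$ with $\theta\in U$, indexed by an open interval, such that $t\to1$ at its beginning and $t\to0$ at its end. The parameter $\theta$ may vary along the path.

**Proposition 2.2.** *The set $Y$ is closed and semialgebraic, and $\dim Y<m$. Let $U$ be an open ball with $\overline U\subset\Theta\setminus Y$. Then $z\to0$ at the end of every path over $U$, or at the end of none. In particular, all runs with $\theta\in U$ have the same outcome.*

*Proof.* For regular $\theta$ the zeros form a smooth semialgebraic curve. The matrix $\partial H/\partial w$ is singular exactly at the critical points of $t$ on this curve, and there are finitely many critical values. Hence $\dim S_1\le m$ and $\dim S_2\le m+1$. The frontier inequality gives $\dim S_3\le m$, and then $\dim Y<m$.

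By compactness, there is $c\in(0,1)$ such that $\overline U\times(0,c]$ meets neither $S_1$ nor $S_3$. Let $Z$ be the set of zeros $(\theta,w,t)$ with $\theta\in U$. Its part with $t\le c$ projects to $U\times(0,c]$ by a proper local homeomorphism. That part is therefore a finite disjoint union of graphs over $U\times(0,c]$.

The part with $c\le t\le1$ is a manifold with boundary. Its projection to $U$ is a proper submersion, and is also a submersion on the boundary. By Ehresmann's fibration theorem, this part is the product of $U$ with a compact one-dimensional manifold. Each fibre has exactly one boundary point with $t=1$. Consequently, the component of $Z$ containing the points with $t=1$ contains exactly one of the graphs. Call it $G$.

Every path over $U$ lies in this component, by uniqueness of the zero near $t=1$. So it eventually lies in $G$. The limit values of $e^Tz$ on $G$ as $t\to0$ form a nested intersection of compact intervals, and hence an interval. This interval misses $(0,c]$ by the choice of $c$. It is therefore either $\{0\}$ or a subset of $(c,\infty)$. ■

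**Proposition 2.3.** *Let $F$ have degree at most $d\ge1$, and let $F$ and $w^{(0)}$ have size $L$. There is $M_1\le2^{L(d+1)^{O(n)}}$ such that either no pair $(M,w^{(0)})$ with $M>M_1$ is regular, or all these pairs are regular and have the same outcome.*

*Proof.* Use case (a). Consider the set of nonregular $M$, and the sets $S_1,S_2$ without the restriction $\theta\in\Theta$. Express rank deficiency by the existence of a nonzero left null vector. Then each of these sets has at most three free variables and is defined by one block of $O(n)$ quantifiers, with polynomials of degree at most $d+2$.

Lemma 2.1 gives descriptions of degree $(d+1)^{O(n)}$ with coefficients of $L(d+1)^{O(n)}$ bits. Forming interiors and closures takes a bounded number of further eliminations in a bounded number of variables, which preserves bounds of this form.

The set $Y$ and the boundary of the set of regular $M$ are finite. So they consist of roots of nonzero polynomials obeying these bounds. Choose $M_1$ above all of them by Lemma 2.2. If $(M_1,\infty)$ is regular, Proposition 2.2 shows that the outcome is locally constant on it. ■

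The randomized bound rests on the next lemma. Its factor $N^3$ matters: an exponential factor, such as a general determinant estimate would give, would lead back to a doubly exponential box.

**Lemma 2.4.** *Consider finitely many equations $\xi_i\pm\xi_j=a\alpha+b\beta$ in the unknowns $\xi_1,\dots,\xi_N,\alpha,\beta$. Here $i=j$ is allowed, and each equation has its own integers $a,b$ of modulus at most $N$. Suppose a real vector with $\beta>32N^3K$ satisfies each equation with error at most $K$. Then there is an exact solution with $\beta=1$ and all entries $O(N^4)$.*

*Proof.* Regard the equations as edges of a graph on $\{1,\dots,N\}$, and choose a rooted spanning tree in each component. The tree equations express each $\xi_i$ as $\pm\xi_{\rm root}$ plus an integer form in $\alpha,\beta$. After substitution, every other equation reads $\kappa\xi_{\rm root}=a\alpha+b\beta$ with $\kappa\in\{0,\pm2\}$. If a component has an equation with $\kappa\ne0$, keep one, and add or subtract it to remove the root from the others.

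What remains are equations $a\alpha+b\beta=0$, each a signed sum of at most $4N$ original equations. Their integer coefficients have modulus at most $4N^2$, and the given vector satisfies them with error at most $4NK$.

Two independent equations would give $|\beta|\le32N^3K$ by Cramer's rule. An equation with $a=0\ne b$ would give $|\beta|\le4NK$. Both are excluded, so there is a common solution with $\beta=1$ and $|\alpha|\le4N^2$. Set the undetermined roots to zero and substitute back. ■

From now on let $F(x)=Ax+q$ have size $L$, with $A$ arbitrary, and let $x^{(0)}=e$. Put

$$\mu=M-1,\qquad s=Me-x,\qquad \tau=\frac t{1-t},\qquad v=(x,s,y,z,\mu,\iota)\in\mathbb R^N,$$

where $N=4n+2$ and $\iota=1$ is a homogenizing coordinate. The first equation of (2.1) and the definition of $s$ become

$$(A+\tau I)x+(q-\tau e)\iota-y+z=0,\qquad x+s-(\mu+\iota)e=0.$$

After clearing denominators, write these as $W(\tau)v=0$. The matrix $W(\tau)$ has rank $2n$.

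Let $\mathcal Z$ be the set of positive $(v,\tau)$ with $W(\tau)v=0$ and $\iota=1$. It is a manifold with coordinates $(x,z,\tau,\ln\mu)$, and it is closed in the open positive orthant. Each of its points is a zero for the box size $\mu+1$ and the initial multipliers $\theta=(y^{(0)},z^{(0)})$ given by

$$\theta_i=\frac{x_iy_i}t,\qquad \theta_{n+i}=\frac{s_iz_i}{t\mu}. \tag{2.4}$$

Every zero with $t<1$ arises in this way. We now show that a large box can be rescaled while $\theta$ hardly moves.

**Proposition 2.4.** *There are absolute constants $c,C>0$ such that the following holds with $\gamma=c/n^4$. At each point of $\mathcal Z$ with $\ln\mu\ge n^CL$ and $\theta\in[1/2,3]^{2n}$, there is a tangent vector satisfying*

$$\dot\mu=\mu,\qquad |\dot v_j|<n^Cv_j\ \ (1\le j\le N),\qquad |\dot\tau|<n^C\tau,\qquad \|\dot\theta\|<\mu^{-\gamma}. \tag{2.5}$$

*Proof.* Put $\varepsilon=\mu^{-2\gamma}$. We will choose $c$ small, and then $C$ large.

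*Step 1: a basis.* Choose a set $B$ of $2n$ columns maximizing $|\det W_B(\tau)|\prod_{j\in B}v_j$. Near the given point, the linear equations are equivalent to

$$v_i=\sum_{j\notin B}T_{ij}(\tau)v_j\quad(i\in B),\qquad T_{ij}=\pm\frac{\det W_{B-i+j}}{\det W_B}. \tag{2.6}$$

At the given point, maximality gives $|T_{ij}|v_j\le v_i$.

*Step 2: the dependence on $\tau$.* Let $\mathcal P$ consist of the polynomials $\tau$ and $1+\tau$ and the maximal minors of $W$ that are not identically zero. These have degree at most $n$ and integer coefficients of $n^{O(1)}L$ bits. Apply Lemma 2.2 to products of two members. We obtain $\Lambda=2^{n^{O(1)}L}$ such that all leading coefficients and roots have modulus at most $\Lambda$, and distinct roots of members of $\mathcal P$ are at least $1/\Lambda$ apart. For large $C$ we have $\varepsilon\le1/(4n\Lambda)$.

We claim that there are reals $h,\lambda$ with $|h|\le\tau$, and integers $0\le a_f\le n$, such that

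$$\Big|\frac{hf'(\tau)}{f(\tau)}-a_f\Big|\le\varepsilon,\qquad \big|\ln|f(\tau)|-a_f\lambda\big|=O\big(n\ln(1/\varepsilon)\big) \tag{2.7}$$

for all $f\in\mathcal P$ with $f(\tau)\ne0$. Moreover, $h=0$ if some member vanishes at $\tau$. This follows by factoring $f$ over $\mathbb C$, in three cases.

- If $\tau>\varepsilon^{-2}$, take $h=\tau$, $\lambda=\ln\tau$ and $a_f=\deg f$. Every root $\zeta$ satisfies $|\tau/(\tau-\zeta)-1|\le2\Lambda\varepsilon^2$.
- If $0<|\tau-\zeta|<\varepsilon^2$ for some root $\zeta$, then $\zeta$ is real by separation. Every other root has distance between $1/(2\Lambda)$ and $3\Lambda$ from $\tau$. Take $h=\tau-\zeta$ and $\lambda=\ln|h|$, and let $a_f$ be the multiplicity of $\zeta$ in $f$. Since $0$ is a root and $\zeta$ is the nearest root, $|h|\le\tau$.
- Otherwise, every root different from $\tau$ has distance between $\varepsilon^2$ and $2\varepsilon^{-2}$ from it. Take $h=\lambda=a_f=0$.

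By taking quotients, $t=\tau/(1+\tau)$ and each $T_{ij}$ with $T_{ij}(\tau)\ne0$ satisfy (2.7) with doubled errors. Denote the corresponding integers by $a_t$ and $a_{ij}$. They have modulus at most $n$.

*Step 3: scaling exponents.* Attach an unknown $\xi_j$ to each coordinate of $v$, and consider the system

$$\begin{gathered}
\xi_i-\xi_j=a_{ij}\alpha\qquad(i\in B,\ j\notin B,\ |T_{ij}|v_j\ge\varepsilon v_i),\\
\xi_{x_i}+\xi_{y_i}=a_t\alpha,\qquad \xi_{s_i}+\xi_{z_i}=a_t\alpha+\beta\qquad(1\le i\le n),\\
2\xi_\mu=2\beta,\qquad 2\xi_\iota=0.
\end{gathered} \tag{2.8}$$

By (2.4) and Steps 1 and 2, the values $\xi_j=\ln v_j$, $\alpha=\lambda$, $\beta=\ln\mu$ satisfy it with error

$$K=O\big(n\ln(1/\varepsilon)\big)=O(cn^{-3}\ln\mu).$$

Fix $c$ so small that $\ln\mu>32N^3K$. Lemma 2.4 then gives an exact solution $(\xi,\alpha,1)$ with entries $O(n^4)$.

*Step 4: the tangent vector.* Set $\dot\tau=\alpha h$ and $\dot v_j=\xi_jv_j$ for $j\notin B$. Define the other $\dot v_i$ by differentiating (2.6). A term with $T_{ij}(\tau)=0$ contributes nothing, since then $T_{ij}\equiv0$ or $h=0$. Summing over the other terms,

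$$\dot v_i-\xi_iv_i=\sum_jT_{ij}v_j\big(\xi_j-\xi_i+a_{ij}\alpha+O(\varepsilon|\alpha|)\big).$$

In each term, either $\xi_j-\xi_i+a_{ij}\alpha=0$ or $|T_{ij}|v_j<\varepsilon v_i$. Hence

$$\dot v_j/v_j=\xi_j+O(n^6\varepsilon)\qquad\text{for every }j.$$

In particular $\dot\iota=O(n^6\varepsilon)$. Replace $\dot v$ by $\dot v-\dot\iota v$. Since $Wv=0$, the result is tangent to $\mathcal Z$, and the last estimate is preserved.

We also have $\dot t/t=a_t\alpha+O(n^4\varepsilon)$. So (2.4) and (2.8) give

$$\dot\mu/\mu=1+O(n^6\varepsilon),\qquad \|\dot\theta\|=O(n^7\varepsilon).$$

Divide the vector by $\dot\mu/\mu$. For large $C$ it satisfies (2.5). ■

**Proposition 2.5.** *There is an absolute constant $C'$ with the following property. Let $F$ be affine of size $L$, let $0<\delta\le1/2$, and put*

$$M_0=2^{\lceil n^{C'}(L+\log_2(1/\delta))\rceil}. \tag{2.9}$$

*Let $x^{(0)}=e$, and draw $(y^{(0)},z^{(0)})$ once, uniformly from $[1,2]^{2n}$. With probability at least $1-\delta$, the pair $(M,w^{(0)})$ is regular for $M=M_0$ and for all but finitely many $M>1$, and all regular runs with $M\ge M_0$ have the same outcome.*

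*Proof.* For $t<1$ the matrix $\partial H/\partial(y,\theta)$ is nonsingular. By the parametric Sard theorem, for each $M$ almost every $\theta$ is regular. By Fubini's theorem, for almost every $\theta$ the nonregular $M$ form a null set. This set is semialgebraic, and hence finite.

Use case (b) of Proposition 2.2 with $M=M_0$. The nonregular parameters form a null semialgebraic set, so every positive $\theta\notin Y$ lies in $\Theta$. The set $Y$ is obtained by a bounded number of eliminations in $O(n)$ variables. By Lemma 2.1 it is described by $2^{n^{O(1)}}$ polynomials of degree $2^{n^{O(1)}}$, and these two bounds do not depend on $M_0$. Since $Y$ has empty interior, it lies in the zero set of the product of the nonzero polynomials among them.

Put $\eta=2\gamma^{-1}(M_0-1)^{-\gamma}$. Apply Lemma 2.3 to a ball of radius $\sqrt{2n}$ containing $[1,2]^{2n}$. It gives

$$\Pr\{\operatorname{dist}(\theta,Y)\le\eta\}\le2^{n^{O(1)}}\eta.$$

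For large $C'$ this is at most $\delta$, and also $\eta<1/2$ and $\ln(M_0-1)\ge n^CL$. Fix $\bar\theta\in[1,2]^{2n}$ with $\operatorname{dist}(\bar\theta,Y)>\eta$, and let $U$ be the open ball of radius $\eta$ about it.

Let $\mathcal Z'$ be the part of $\mathcal Z$ where $\mu\ge M_0-1$ and $\theta\in[1/2,3]^{2n}$. Extend each vector from Proposition 2.4 as a constant field in the coordinates $(x,z,\tau,\ln\mu)$. Then (2.5) persists near its base point. These conditions are convex, so a partition of unity gives a smooth field satisfying (2.5) on a neighbourhood of $\mathcal Z'$.

Let $M>M_0$ be regular for $\bar\theta$, with curve $\Gamma$. From each point of $\Gamma$ with $t<1$, follow the field backwards until $\mu=M_0-1$. Along the way, $\theta$ moves by at most

$$\int_{M_0-1}^\infty\mu^{-\gamma-1}\,d\mu=\eta/2.$$

Also, $\tau$ and each $v_j$ change by a factor between $R^{-1}$ and $R$, where $R=(M-1)^{n^C}$. Each trajectory thus stays in a compact subset of $\mathcal Z'$, and exists for the whole time.

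The image of $\Gamma$ is a continuous family of zeros for the box size $M_0$, with parameters in $U$. Since $R$ is the same for all points, the image is a path over $U$, and $z\to0$ on it exactly when $z\to0$ on $\Gamma$. By Proposition 2.2, this happens exactly when the run with data $(M_0,\bar\theta)$ succeeds. ■

Taking $P(X)=X-2^{2^k}$ in Proposition 2.1 and collecting the upper bounds, we arrive at the main theorem.

**Theorem 2.1.** *The homotopy* (2.1) *has the following properties.*

1. *For every $k\ge2$ there is a triangular LCP with $n=O(k)$, $A\in\{0,\pm1\}^{n\times n}$ and $q\in\{-5,\dots,1\}^n$ on which every run from a uniform start fails for $5<M<2^{2^k}$. For $M>2^{2^k}$, every such run ends at the same solution in $\{0,\dots,5\}^n$.*

2. *For every $k\ge2$ and every prescribed start of size $L$ in a suitable dimension $n=O(k)$, there is a triangular LCP of size $O(L)$, solved by the origin, on which runs from this start fail for $5<M<2^{2^k}$ and succeed for $M>2^{2^k}$.*

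3. *For a polynomial map of degree at most $d$ and a fixed start, both of size $L$, all regular runs with $M>2^{L(d+1)^{O(n)}}$ have the same outcome.*

4. *For any LCP of size $L$, let $x^{(0)}=e$ and let $(y^{(0)},z^{(0)})$ be uniformly distributed in $[1,2]^{2n}$. For $0<\delta\le1/2$, with probability at least $1-\delta$, all regular runs from this start with $M\ge2^{n^{O(1)}(L+\log(1/\delta))}$ have the same outcome.*

Part 4 gives a rule for ending the enlargement of the box on a rational LCP.

**Algorithm**

(i). Choose $\delta$, set $M=M_0$ as in (2.9) and $x^{(0)}=e$, and draw $(y^{(0)},z^{(0)})$ uniformly from $[1,2]^{2n}$.

(ii). Follow $\Gamma$ to its end point $w^*$.

(iii). If $z^*=0$, return $x^*$. Otherwise report that no regular run from this start succeeds in a larger box.

With exact path following, the probability of a false report is at most $\delta$. By part 1, no rule of this kind with polynomially many digits is valid for uniform starts.

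## 3. Test problems

The following examples are solved exactly. In the first two, $n\ge5$, $L$ is a positive integer, $M\ge1$, and the start is arbitrary. Both are triangular with $F_1=x_1$ and $F_2=-x_1$, so (R2) and (R3) give $x_1^*=0$ and $x_2^*=M$.

**Example 3.1.** (A singly exponential box for every start) Let

$$F_i=2^Lx_i-x_{i-1}\ \ (3\le i\le n-2),\qquad F_{n-1}=x_{n-1}-x_{n-2}+1,\qquad F_n=2x_{n-1}-x_{n-2}.$$

The origin is a solution. By (R1), $x_{n-2}^*=u:=2^{-L(n-4)}M$ and $x_{n-1}^*=\max(u-1,0)$. Hence $F_n(x^*)=|u-1|-1$, and the other components are nonnegative. The run succeeds exactly when $M\ge2^{L(n-4)+1}$. So the number of digits in part 4 of Theorem 2.1 must grow at least like $nL$.

**Example 3.2.** (Random starts do not help for nonlinear maps) For $d\ge2$ let

$$F_3=2^Lx_3-1,\qquad F_i=x_i-x_{i-1}^d\ \ (4\le i\le n-2),$$

$$F_{n-1}=x_{n-1}-x_2x_{n-2},\qquad F_n=x_2(x_{n-1}-1).$$

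A solution in $[0,1/2]^n$ is given by $x_i=2^{-Ld^{i-3}}$ for $3\le i\le n-2$, with the other variables zero. By (R1), $x_{n-1}^*=2^{-Ld^{n-5}}M$. The run succeeds exactly when $M\ge2^{Ld^{n-5}}$. Thus part 3 is sharp in $L$, $d$ and $n$, apart from the constant in $O(n)$, and part 4 does not extend to quadratic maps.

**Example 3.3.** (A single successful integer box size) In Proposition 2.1(i) take

$$P(X)=1-4(X-J)^2,\qquad J=2^{2^k}+1,\quad k\ge2.$$

The dimension is $O(k)$. From uniform starts, the only integer $M>5$ that succeeds is $J$. The schedule $M=6,7,8,\dots$ needs doubly exponentially many runs, and the schedule $M=8,16,32,\dots$ never succeeds.

## 4. Conclusion

For a fixed rational start, the box size at which the outcome of the Ding–Yin method settles is $2^{2^{\Theta(n)}}$ in the worst case over linear problems and starts of bounded size. The lower bound holds although the curve is regular and a solution has all coordinates at most $5$. Random initial multipliers reduce this size to a single exponential, with high probability, for every rational LCP. For quadratic maps a doubly exponential box can be necessary from every start. The upper bounds say when further enlargement stops changing the outcome; that outcome may still be failure.
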